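# SHARP RATES IN THE INVARIANCE PRINCIPLE FOR EMPIRICAL PROCESSES ON UNBOUNDED CLASSES OF VAPNIK–ČERVONENKIS TYPE

Claude

*Autonomous unpublished manuscript*

> Consider a pointwise measurable class of functions with envelope $F$ and uniform covering numbers $O(\varepsilon^{-v})$, $v>2$. If $F$ is square integrable, with upper quantile function $q$, the first $n$ empirical sums can be approximated by Gaussian sums with error of order $(n\int_0^1q(t)^2(1+nt)^{-2/v}dt)^{1/2}$. For every $q$, some such class admits no smaller order. For pregaussian classes with the same covering bound and bounded means, and for $2\le p<2v/(v-2)$, an error $o(n^{1/p})$ in probability is attainable exactly when $u^pP[F>u]\to0$. For Vapnik–Červonenkis graph classes, the case $p=2$ is the central limit theorem of Alexander (1987).

## 1. Introduction

Let $X_1,X_2,\dots$ be independent with law $P$ on $(T,\mathscr B)$, and let $\mathscr F\subset L^2(P)$ have finite envelope $F:=\sup_{f\in\mathscr F}|f|$. Write
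$$\nu_n(f):=n^{-1/2}\sum_{i\le n}(f(X_i)-P(f)),$$
and let $G_P$ be the centered Gaussian process with the covariance of $\nu_n$. The class is *pregaussian* if $G_P$ has a version with bounded paths that are uniformly continuous in its $L^2$ pseudometric. By a *coupling* we mean a sequence $(Y_j)$ of independent copies of this version, defined jointly with $(X_j)$. Its error is
$$\mathcal E_n:=\max_{k\le n}\Big\|k^{1/2}\nu_k-\sum_{j\le k}Y_j\Big\|_{\mathscr F}.$$

Alexander (1987, Theorem 2.2) proved that a suitably measurable Vapnik–Červonenkis (VC) graph class has a coupling with $\mathcal E_n=o(n^{1/2})$ in probability if it is pregaussian and $u^2P[F>u]\to0$. Both conditions are necessary when the means $P(f)$ are bounded. The theorem gives no rate, and our purpose is to find how the rate depends on the law of $F$.

Suppose the uniform covering numbers of $\mathscr F$ are $O(\varepsilon^{-v})$ with $v>2$, as holds for every VC graph class with a suitable $v$. Put $q(t):=\inf\{u\ge0:P[F>u]\le t\}$ and
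$$R_n:=\Big(n\int_0^1\frac{q(t)^2}{(1+nt)^{2/v}}\,dt\Big)^{1/2},\qquad p^*:=\frac{2v}{v-2}.\tag{1.1}$$
For pointwise measurable classes with $P(F^2)<\infty$, we show that $R_n$ is the exact worst-case order of the best error. We also extend Alexander's criterion from $p=2$ to every $p\in[2,p^*)$. At $p^*$ the answer changes. The rate $O(n^{1/p^*})$ holds for all such classes with a given $q$ if and only if
$$\int_0^1q(t)^2t^{-2/v}\,dt<\infty.\tag{1.2}$$
This says that $F$ lies in the Lorentz space $L^{p^*,2}$, and is strictly stronger than $P(F^{p^*})<\infty$.

For a single function, the almost sure rate $o(n^{1/p})$ is due to Komlós, Major and Tusnády (1976) and Major (1976). Rates for VC classes under an arbitrary law go back to Dudley and Philipp (1983) and Massart (1986). For bounded $F$, Berthet and Mason (2006) obtained $n^{1/2-1/(2+5v)}$, up to logarithms, for the $n$th sum alone, and a slower rate for $\mathcal E_n$. In that case $R_n$ has order $n^{1/2-1/v}$. Cattaneo, Masini and Underwood (2026) derive further rates for VC type classes from higher-order vector couplings.

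Under geometric assumptions on $P$ and $\mathscr F$, dyadic constructions were developed by Massart (1989), Koltchinskii (1994), Rio (1994) and Cattaneo and Yu (2024). Beck (1985) proved lower bounds. A competition between a geometric term and a moment term, like the one in (1.1), appears up to logarithms in Rio's (1993) work on set-indexed partial sums.

## 2. The main results

We assume throughout that $\mathscr F$ is *pointwise measurable*: each member is the pointwise limit of a sequence from a fixed countable subclass. This replaces Alexander's admissible measurability.

Let $N(\varepsilon,\mathscr F,e_Q)$ be the covering number for the $L^2(Q)$ distance $e_Q$. We say $\mathscr F$ has *type* $(A,v)$ if
$$N\big(\varepsilon Q(F^2)^{1/2},\mathscr F,e_Q\big)\le A\varepsilon^{-v},\qquad0<\varepsilon\le1,\tag{2.1}$$
for all finite measures $Q$ with $0<Q(F^2)<\infty$. We always take $v>2$.

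The *index* of a class of sets is the least $V$ such that no $V$-point set is shattered. We call $\mathscr F$ a *VC graph class of index* $V$ if the regions between $T\times\{0\}$ and the graphs of its members form a class of index $V$. Such a class satisfies (2.1) with exponent $2(V-1)$; see Alexander (1987, Lemma 4.4) and Haussler (1995). Thus we may take $p^*=2(V-1)/(V-2)$ when $V\ge3$, and $p^*$ arbitrarily large when $V=2$.

**THEOREM 2.1.** *Let $\mathscr F$ have type $(A,v)$, with $P(F^2)<\infty$. There is a coupling such that*
$$(E\mathcal E_n^2)^{1/2}\le C(A,v)R_n\quad\text{for all }n.$$

**THEOREM 2.2.** *For each $v>2$ there is an $A$ with the following property. For every law on $[0,\infty)$ with finite second moment, there are $P$ and a countable class of type $(A,v)$ whose envelope has that law, such that every coupling satisfies*
$$\mathbb P[\mathcal E_n\ge R_n/70]\ge1/8\quad\text{for all }n.$$

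Below the critical exponent there is a criterion for each individual class. Put $F_P:=\sup_{\mathscr F}|f-P(f)|$.

**THEOREM 2.3.** *Let $\mathscr F$ have type $(A,v)$ and let $2\le p<p^*$.*

(i) *Suppose $u^pP[F>u]\to0$. If $p=2$, suppose also that $\mathscr F$ is pregaussian. Then some coupling has $E\mathcal E_n=o(n^{1/p})$.*

(ii) *If $p>2$ and $P(F^p)<\infty$, then some coupling has $\mathcal E_n=o(n^{1/p})$ a.s.*

(iii) *If some coupling has $\mathcal E_n=o(n^{1/p})$ in probability, then $u^pP[F_P>u]\to0$. If this rate holds a.s., then $P(F_P^p)<\infty$.*

*In particular, the conditions in* (i) *and* (ii) *are necessary when $\sup_{\mathscr F}|P(f)|<\infty$.*

Since $n^{-2/p^*}R_n^2$ increases to the integral in (1.2), Theorems 2.1 and 2.2 settle the critical case.

**COROLLARY 2.4.** *Fix $v>2$ and an envelope law with finite second moment. Condition* (1.2) *holds if and only if every class with this envelope law, of type $(A,v)$ for some $A$, has a coupling with $\mathcal E_n=O(n^{1/p^*})$ in probability.*

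**REMARK 2.5.** Coupling the strata of $F$ separately and adding the errors is not enough for Theorem 2.1. If $q(t)=t^{-1/p^*}$, about $\log n$ strata contribute $n^{1/p^*}$ each, whereas $R_n$ has order $n^{1/p^*}(\log n)^{1/2}$.

We do not claim that the class in Theorem 2.2 is a VC graph class. The range of $p$ in Theorem 2.3, however, is optimal among VC graph classes of every index $V=d+1\ge3$.

**PROPOSITION 2.6.** *Let $P$ be uniform on $[0,1]^d$, $d\ge2$, and let $\mathscr F$ consist of the indicators of the sets $\{x_d>\ell(x_1,\dots,x_{d-1})\}$, with $\ell$ affine. There is $c_d>0$ such that every coupling satisfies $\mathbb P[\mathcal E_n\ge c_dn^{1/2-1/(2d)}]\ge1/8$ for all $n$.*

This class has index $d+1$ by Wenocur and Dudley (1981).

## 3. Weighted empirical processes

Let $\mathscr C$ be a countable class of sets of index $V\ge2$, each of probability at most $1/2$. Let $w>0$ be a weight on $\mathscr C$ such that $\mathscr F:=\{1_C/w(C):C\in\mathscr C\}$ has finite envelope. Put
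$$a(\varepsilon):=P\Big(\bigcup\{C:w(C)<\varepsilon\}\Big)=P[F>1/\varepsilon].$$

**COROLLARY 3.1.** *Let $2<p<2V/(V-1)$. An error $o(n^{1/p})$ is attainable in probability if and only if $a(\varepsilon)=o(\varepsilon^p)$. It is attainable a.s. if and only if $\int_0^1a(\varepsilon)\varepsilon^{-p-1}d\varepsilon<\infty$.*

PROOF. Each $f/F$ has the form $1_C\min(c/F,1)$. The first factors have uniform covering numbers $O(\varepsilon^{-2(V-1)})$. The second form a chain of $[0,1]$-valued functions, so theirs are $O(\varepsilon^{-2})$. Hence (2.1) holds with $v=2V$. Since $F_P\ge F/2$, Theorem 2.3 gives both statements. □

## 4. Proof of the main theorems

We first outline the argument. As in Alexander (1987), we symmetrize and divide $T$ into strata according to the size of $F$. The signs are generated by stopped Brownian motions, and a Gaussian martingale is run alongside them. The strata are treated in turn, largest values of $F$ first, with the error held below one rising barrier throughout. Few functions approach the barrier, and their errors can be slowed cheaply. After normalization, each stratum raises the barrier by the *square* of its own error scale, and these squares add up to (1.1).

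Martingale embeddings were used for the central limit theorem by Eldan, Mikulincer and Zhai (2020). Slowing the coordinates near a barrier is an idea from discrepancy theory; see Lovett and Meka (2015) and Bansal, Laddha and Vempala (2022). The exponent $1/2-1/v$ is that of Matoušek's (1995) discrepancy bound.

Put $\beta:=2/v$ and $\eta:=(1+\beta)/2$. Fix $r\ge2$ and write $\|\cdot\|_r$ for the $L^r(\mathbb P)$ norm. The constants $C,c>0$ depend only on $A,v,r$. Inequalities between operators refer to the positive semidefinite order.

For real $k>0$, call a set *$(k,a)$-approximable* if it has a subset of at most $k$ elements such that every member is within squared distance $a$ of that subset or of $0$. By (2.1), $\mathscr F$ is $(k,Ck^{-\beta}Q(F^2))$-approximable in $L^2(Q)$ for every $k>0$.

Given a self-adjoint contraction $\Delta$ and an operator $H\ge0$ of finite rank, set
$$L:=H(H+\lambda)^{-1},\qquad\Psi_\lambda(H):=\lambda\operatorname{tr}(L\Delta L\Delta),\qquad\lambda>0.$$
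Then $\Psi_\lambda$ increases with $H$, $\Psi_\lambda(aH)=a\Psi_{\lambda/a}(H)$, and $\Psi_\lambda(2H)\le4\Psi_\lambda(H)$. For $H_1,H_2\ge0$,
$$\Psi_\lambda(H+H_1+H_2)\le\Psi_\lambda(H)+2\lambda\operatorname{rank}H_1+2\operatorname{tr}H_2.\tag{4.1}$$
Indeed, raising $L$ to $L'$ raises $\Psi_\lambda$ by at most $2\lambda\operatorname{tr}(L'-L)$. By the resolvent identity, adding $H_i$ gives $\operatorname{tr}(L'-L)\le\min(\operatorname{rank}H_i,\lambda^{-1}\operatorname{tr}H_i)$. We will combine (4.1) with
$$h\otimes h\le2g\otimes g+2(h-g)\otimes(h-g).\tag{4.2}$$
For weights $w\ge0$ on a finite set of vectors, put $H_w:=\sum_hw_h\,h\otimes h$.

**LEMMA 4.1.** *Let $\mathscr H$ be a finite set of functions, square integrable for measures $\mu$ and $\mu'$. Identify $h$ with $(h,h)\in L^2(\mu)\oplus L^2(\mu')$, take $\Delta=I\oplus(-I)$, and write $\Psi_\lambda^{\mu,\mu'}$ for the resulting functional.*

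(a) *There are centered jointly Gaussian vectors $\xi,\xi'$, with covariances $\mu(gh)$ and $\mu'(gh)$, such that*
$$\sum_hw_hE(\xi_h-\xi_h')^2\le\int_0^\infty\Psi_\lambda^{\mu,\mu'}(H_w)\frac{d\lambda}\lambda.$$

(b) *If $\mu'$ is the mean of a random measure $\mu''$, then*
$$\Psi_\lambda^{\mu,\mu'}(H_w)\le E\int_\lambda^\infty\Psi_{\lambda'}^{\mu,\mu''}(H_w)\frac{d\lambda'}{\lambda'}.$$

PROOF. Let $\Gamma,\Gamma'$ be the Gram matrices of the functions $w_h^{1/2}h$ under $\mu,\mu'$. Define
$$\chi_\lambda:=4\sup_{K=K^T}\{\operatorname{tr}K(\Gamma-\Gamma')-\operatorname{tr}K(\Gamma+\Gamma'+\lambda)K\},$$
a convex function of $\Gamma'$. In an eigenbasis of $\Gamma+\Gamma'$, with eigenvalues $s_i$,
$$\chi_\lambda=\sum_{i,j}\frac{2(\Gamma-\Gamma')_{ij}^2}{s_i+s_j+2\lambda},\qquad\Psi_\lambda=\sum_{i,j}\frac{\lambda(\Gamma-\Gamma')_{ij}^2}{(s_i+\lambda)(s_j+\lambda)}.$$
Termwise comparison gives $\Psi_\lambda\le\chi_\lambda\le\int_\lambda^\infty\Psi_{\lambda'}\,d\lambda'/\lambda'$. Jensen's inequality now proves (b).

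For (a), choose a positive definite $S$ with $S(\Gamma'+\lambda/2)S=\Gamma+\lambda/2$. Let $\zeta'\sim N(0,\Gamma'+\lambda/2)$, $\zeta:=S\zeta'$ and $K:=(S-I)(S+I)^{-1}$. Then $\zeta-\zeta'=K(\zeta+\zeta')$ and $\langle K\zeta,K\zeta'\rangle\ge0$. Consequently
$$E|\zeta-\zeta'|^2=\operatorname{tr}K(\Gamma-\Gamma')\ge\operatorname{tr}K(\Gamma+\Gamma'+\lambda)K.$$
Testing the supremum at $K/2$ shows that $E|\zeta-\zeta'|^2\le\chi_\lambda$. Let $\lambda\to0$ along a sequence on which the joint covariances converge. Finally remove the weights, drawing the coordinates of weight zero from their conditional laws. □

Call a finite set $\mathscr V\subset\mathbb R^N$ *thin* if, for every $E\subset\{1,\dots,N\}$ and $k>0$, it is $(k,(|E|/N)^\eta(N/k)^\beta)$-approximable in the seminorm $|b1_E|$.

**LEMMA 4.2.** *If $\mathscr V$ is thin and $\delta>0$, there is a matrix $S(\delta)$ whose rows have squared norm at most $2\delta$, such that $|b-S(\delta)b|^2\le C_0\delta^{-\beta}$ for all $b\in\mathscr V$. Here $C_0=C_0(v)\ge1$, and $S(\delta)=0$ if $\delta N<1$.*

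PROOF. Start with $E_0:=\{1,\dots,N\}$. Given a nonempty $E_j$, thinness provides a subspace of $\mathbb R^{E_j}$, of dimension at most $\delta|E_j|$, within squared distance $(|E_j|/N)^{\eta-\beta}\delta^{-\beta}$ of every $b1_{E_j}$. Let $\Pi_j$ be the orthogonal projection onto it, and set $E_{j+1}:=\{i:(\Pi_j)_{ii}>2\delta\}$. Then $|E_{j+1}|\le|E_j|/2$.

For $i\in E_j\setminus E_{j+1}$, take the $i$th row of $S(\delta)$ from $\Pi_j$. The total squared error is at most $\delta^{-\beta}\sum_j2^{-j(\eta-\beta)}$. □

The next two facts are known; see Hsu, Kakade and Zhang (2012) and Dereziński, Khanna and Mahoney (2020), respectively.

**LEMMA 4.3.** (a) *Suppose $0\le Q\le aI$ and*
$$Ee^{\langle x,\xi\rangle}\le e^{|x|^2}\quad\text{for all }x.\tag{4.3}$$
*Then $E\exp(\xi^TQ\xi/8a)\le\exp(\operatorname{tr}Q/2a)$.*

(b) *Let $K=\sum_jy_jy_j^T$ be a finite sum. There is a random index set $\sigma$ with $\mathsf E|\sigma|\le\operatorname{tr}K$ such that the projection $\Pi_\sigma$ onto $\operatorname{span}\{y_j:j\in\sigma\}$ has mean $K(K+I)^{-1}$.*

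PROOF. (a) If $g$ is standard normal and independent of $\xi$, then
$$Ee^{s\xi^TQ\xi}=Ee^{\sqrt{2s}\langle Q^{1/2}g,\xi\rangle}\le\det(I-4sQ)^{-1/2}.$$
Take $s=1/(8a)$.

(b) Give $\sigma$ probability proportional to the Gram determinant of $(y_j)_{j\in\sigma}$. By the Cauchy–Binet formula,
$$1+x^T(I+K)^{-1}x=\frac{\det(I+K+xx^T)}{\det(I+K)}=1+\mathsf E|x-\Pi_\sigma x|^2.$$
This identifies the mean, and $|\sigma|=\operatorname{tr}\Pi_\sigma$ a.s. □

We will also use the fact that $\zeta\ge0$ and $Ee^\zeta\le B$ imply $\|\zeta\|_r\le C\log(eB)$.

**PROPOSITION 4.4.** *Let $\mathscr V\subset\mathbb R^N$ be thin, and let $\Delta=\operatorname{diag}(\xi)$, where $\xi\in\{-1,1\}^N$ satisfies* (4.3). *There is $\kappa_0=\kappa_0(v)>0$ such that*
$$\Big\|\sup_\pi\Psi_\lambda(H_\pi)\Big\|_r\le C(N\lambda)^{-\kappa_0},\qquad\lambda>0,$$
*where $\pi$ ranges over the probability vectors on $\mathscr V$.*

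PROOF. Put $u:=N\lambda$. Since $\Psi_\lambda\le u$, we may assume $u\ge1$. Put $\theta:=u^{-2\kappa_0}$ and $k:=\theta/\lambda$, with $\kappa_0\le1/2$ to be chosen.

Choose $\mathscr V_0\subset\mathscr V$, of size at most $M:=Nu^{1/\beta}$, which together with $0$ approximates $\mathscr V$ within squared distance $1/u$. Move $\pi$ to these points by (4.2), and then remove the at most $N/u^2$ points of mass greater than $u^2/N$. By (4.1), this costs a factor $4$ and an additive term $6/u$. It therefore suffices to prove
$$\Big\|\sup_\pi\operatorname{tr}(L\Delta L\Delta)\Big\|_r\le Ck\log(eu)\tag{4.4}$$
for weights $\pi$ on $\mathscr V_0$ with $\sum\pi_b\le1$ and $\pi_b\le u^2/N$.

Define $\delta'\le\delta\le1$ and $\Lambda,\Lambda',\ell$ by
$$\delta^{1-\beta}=\theta,\quad(\delta')^{1-\beta}=\theta^3\delta^{2\beta},\quad\Lambda:=\frac{C_0}{\theta\delta^\beta},\quad\Lambda':=\frac{C_0}{\theta(\delta')^\beta},\quad\ell:=\frac1{\Lambda\Lambda'}.$$
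Then $\Lambda\delta'/\ell=C_0^3$. Let $S_j:=S(2^{-j}\delta)$, $S':=S(\delta')$, $U:=I-S_0$ and $U':=I-S'$. Telescoping gives $\Delta=Z_1+Z_2^T+U'^T\Delta U$, where
$$Z_1:=S'^T\Delta U+\sum_{j\ge0}S_j^T\Delta(S_j-S_{j+1}),\qquad Z_2:=S_0^T\Delta U+\sum_{j\ge0}S_{j+1}^T\Delta(S_j-S_{j+1}).$$

The matrix $K:=UH_\pi U^T/\lambda$ has trace at most $k\Lambda$, so at most $k$ of its eigenvalues exceed $\Lambda$. The same holds for $K':=U'H_\pi U'^T/\lambda$ and $\Lambda'$. Let $\Pi$ project onto the set of $x$ for which $UL^{1/2}x$ and $U'L^{1/2}x$ are orthogonal to the respective eigenvectors. Its corank is at most $2k$. Set
$$\Theta:=UL^{1/2}\Pi L^{1/2}U^T,\qquad\Theta':=U'L^{1/2}\Pi L^{1/2}U'^T.$$
Compressing the contraction $L^{1/2}\Delta L^{1/2}$ by $\Pi$ lowers its squared Hilbert–Schmidt norm by at most $4k$. Since $L\le I$ and $L\le H_\pi/\lambda$, it follows that
$$\operatorname{tr}(L\Delta L\Delta)\le4k+\frac3\lambda\sum_{i=1}^2\sum_b\pi_b|Z_ib|^2+3\operatorname{tr}(\Theta'\Delta\Theta\Delta).\tag{4.5}$$

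*The middle term.* The linear map $\xi\mapsto S(a)^T\Delta y$ has squared Hilbert–Schmidt norm at most $2a|y|^2$. Summing a geometric series, that of $\xi\mapsto Z_ib$ is at most $C\delta^{1-\beta}=C\theta$. Lemma 4.3(a) gives $E\exp(|Z_ib|^2/C\theta)\le2$. By convexity,
$$\exp\Big(\sum_b\pi_b|Z_ib|^2/C\theta\Big)\le1+\frac{u^2}N\sum_{b\in\mathscr V_0}\exp(|Z_ib|^2/C\theta).$$
The right side does not involve $\pi$ and has mean at most $1+2u^{2+1/\beta}$. So the middle term obeys the bound in (4.4).

*The last term.* We have $\Theta\le K$, and $\Theta$ vanishes on the eigenvectors of $K$ with eigenvalue above $\Lambda$. Thus $\Theta\le2\Lambda K(K+\Lambda)^{-1}$, and likewise for $\Theta'$. Lemma 4.3(b) gives independent random subsets $\sigma,\sigma'$ of $\mathscr V_0$, each of mean size at most $k$, with
$$\Theta\le2\Lambda\,\mathsf E\Pi_\sigma,\qquad\Theta'\le2\Lambda'\,\mathsf E\Pi'_{\sigma'}.$$
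Here $\Pi_\sigma$ and $\Pi'_{\sigma'}$ project onto the spans of $U\sigma$ and $U'\sigma'$. These projections do not depend on $\pi$; only the laws of $\sigma,\sigma'$ do.

Let $E_\sigma:=\{i:(\Pi_\sigma)_{ii}>\ell\}$, so that $\mathsf E|E_\sigma|\le k/\ell$. Splitting $\Delta$ into its parts on and off $E_\sigma$ yields
$$\operatorname{tr}(\Theta'\Delta\Theta\Delta)\le4\Lambda\,\mathsf E\sum_{i\in E_\sigma}\Theta'_{ii}+8\ell^{-1}\mathsf E\,\xi^TQ_{\sigma\sigma'}\xi,\tag{4.6}$$
where $Q_{\sigma\sigma'}$ has entries $(\Pi_\sigma)_{ij}(\Pi'_{\sigma'})_{ij}1_{[i,j\notin E_\sigma]}$.

The row bound for $S'$ gives $\Theta'_{ii}\le2L_{ii}+4\delta'$. For any $E$, use $L\le I$ on an approximating subspace of $\mathbb R^E$ of dimension at most $k/\Lambda$, and $L\le H_\pi/\lambda$ on its complement in $\mathbb R^E$. This gives
$$\sum_{i\in E}L_{ii}\le k/\Lambda+\lambda^{-1}(|E|/N)^\eta(N\Lambda/k)^\beta.$$
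By Jensen's inequality and $k/N\le1/u$, the first term of (4.6) is at most
$$Ck\big(1+\theta^{-1}\Lambda^{1+\beta}\ell^{-\eta}u^{-(\eta-\beta)}\big).$$
Up to constants, $\Lambda$ and $1/\ell$ are fixed powers of $1/\theta$. Hence this is at most $Ck$ once $\kappa_0(v)$ is small enough.

Schur's inequality for entrywise products gives $0\le Q_{\sigma\sigma'}\le\ell I$, and also $\operatorname{tr}Q_{\sigma\sigma'}\le\ell|\sigma'|$. By Lemma 4.3(a), the variable
$$\Xi:=\sum_{\sigma,\sigma'\subset\mathscr V_0}\Big(\frac k{eM}\Big)^{|\sigma|+|\sigma'|}\exp(\xi^TQ_{\sigma\sigma'}\xi/8\ell)\ge1$$
has mean at most $(1+k/M)^{2M}\le e^{2k}$. Since $Q_{\sigma\sigma'}=0$ when $\sigma$ is empty, the second term of (4.6) is at most
$$64\{2k\log(eM/k)+\min(1,k)\log\Xi\}$$
for every $\pi$. As $\|\log\Xi\|_r\le C(1+k)$, we obtain (4.4). □

In the next two propositions, $F$ may be any measurable majorant for which (2.1) holds. Let $W_P$ denote the centered Gaussian process with covariance $P(fg)$.

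**PROPOSITION 4.5.** *Let $\mathscr F$ be finite and of type $(A,v)$, with $F\le b$. Let $n$ be a power of $2$, and let $Z=(Z_i)_{i\le n}$ be i.i.d. with law $P$. There are a Rademacher sequence $(\varepsilon_i)$ and a sequence $(W_i)$ of independent copies of $W_P$, each sequence separately independent of $Z$, such that*
$$\Big\|\max_{k\le n}\sup_f\Big|\sum_{i\le k}(\varepsilon_if(Z_i)-W_i(f))\Big|\Big\|_r\le C(R_n+b).$$

PROOF. *Step 1: Strata and index set.* After adjoining a uniform coordinate to $T$, we may write $F=q(U)$ with $U$ uniform. Put $T_1:=[U\le1/n]$, and $T_m:=[m/(2n)<U\le m/n]$ for $m=2,4,\dots,n$. We have $F\le b$ on $T_1$ and $F\le q(m/(2n))$ on the other $T_m$. So there are $b_m>0$ with $F\le b_m$ on $T_m$ and
$$\sum_me_m^2\le C(R_n+b)^2,\qquad e_m^2:=b_m^2m^{1-\beta}.$$
Rescale so that $\sum_me_m^2=1$. We must bound the error by $C$.

A dyadic interval $I\subset\{1,\dots,n\}$ has *level* $l$ if its length is $n2^{-l}$. For such $I$, put $T_I:=I\times\bigcup_{m\ge2^l}T_m$. With $\alpha:=(1-\beta)/12$, let $\mathscr H$ consist of $0$ and all functions $\pm2^{\alpha l}f1_{T_I}$ on $\{1,\dots,n\}\times T$. It suffices to show
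$$\Big\|\max_{h\in\mathscr H}\sum_{i\le n}\big(\varepsilon_ih(i,Z_i)-W_i(h(i,\cdot))\big)\Big\|_r\le C.\tag{4.7}$$

To see this, write $[1,k]$ as a disjoint union of dyadic intervals of distinct levels. Since $\sum_l2^{-\alpha l}<\infty$, (4.7) controls everything except, for each $m$, the contribution of $T_m$ from an initial part of one block of length $n/m$.

In such a block, the Rademacher part is at most $b_m$ times a binomial variable of mean at most $1$. The maximal Gaussian part has every $L^{r'}$ norm $O(b_m)$, by (2.1), Dudley's entropy bound and Doob's inequality. Taking $r'$ large, the maximum over the $m$ blocks has $L^r$ norm at most $Cb_mm^{(1-\beta)/4}\le Cm^{-(1-\beta)/4}$. This is summable over dyadic $m$.

We next record an entropy bound. If a measure $\mu$ satisfies $\mu_I:=\mu(F^21_{T_I})\le\Lambda2^{-l/2}$ for all $I$, then for every $k>0$,
$$\mathscr H\text{ is }\big(k,C\Lambda^{1-\eta}\mu(F^2)^\eta k^{-\beta}\big)\text{-approximable in }L^2(\mu).\tag{4.8}$$
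Indeed, apply (2.1) on $T_I$ with $ck2^{-\alpha l}\mu_I/\mu(F^2)$ points. For small $c$ these numbers sum to at most $k/2$, which allows for both signs. The squared error is at most $C2^{3\alpha l}\mu_I^{1-\beta}\mu(F^2)^\beta k^{-\beta}$. Now use $\mu_I^2\le\Lambda2^{-l/2}\mu(F^2)$.

Let $\hat\mu_m:=\sum_{i:Z_i\in T_m}\delta_{(i,Z_i)}$ and $\mu_m:=E\hat\mu_m$. Let $N_m$ be the least integer $\ge m$ with $\hat\mu_m(T_I)\le N_m2^{-l/2}$ for all $I$. Only levels with $2^l\le m$ matter. For these, binomial moments of order at least $4$ give $\|\max_I\hat\mu_m(T_I)\|_{r'}\le C_{r'}m2^{-3l/4}$. Therefore
$$\|N_m\|_{r'}\le C_{r'}m\quad\text{for every }r'<\infty.\tag{4.9}$$

*Step 2: The construction.* There is one stage for each $m=1,2,4,\dots,n$, in that order. Each stage has its own time axis $[0,\infty)$ and fresh Brownian motions, and starts from the terminal values of the preceding stage. The sample $Z$ is known from the outset. We maintain an error vector $(x(h))_{h\in\mathscr H}$, initially $0$, and a barrier $y$, initially $1$.

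In stage $m$, let $B=(B_i)_{i\le n}$ be a standard Brownian motion and let $\tau_i$ be the exit time of $B_i$ from $(-1,1)$. Recall that $E\tau_i=1$ and $\mathbb P[\tau_i>t]\le Ce^{-t}$. Set $\varepsilon_i:=B_i(\tau_i)$ if $Z_i\in T_m$, and
$$M_t(h):=\sum_{i:Z_i\in T_m}h(i,Z_i)B_i(t\wedge\tau_i).$$
Write $dM=\Sigma_t\,dB$. The covariation rate of $M$ is $\hat\mu_{m,t}(gh)$, where $\hat\mu_{m,t}$ retains the atoms of $\hat\mu_m$ with $\tau_i>t$. Put $\mu_{m,t}:=E\hat\mu_{m,t}=\mathbb P[\tau_1>t]\mu_m$.

Let $D(h):=1/(y-x(h))$. Let $\tilde D$ be a frozen copy of $D$, reset to $D$ at the start of the stage and whenever some ratio $D(h)/\tilde D(h)$ reaches $1/2$ or $2$. Define
$$\rho_t:=\min\max_h\tilde D(h)E(\xi_h-\xi_h')^2,$$
the minimum being over centered jointly Gaussian pairs with covariances $\hat\mu_{m,t}(gh)$ and $\mu_{m,t}(gh)$. Their joint covariances form a compact convex set. The minimax theorem and Lemma 4.1(a) thus give
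$$\rho_t\le\int_0^\infty\sup_\pi\Psi_\lambda(H_{\pi\tilde D})\frac{d\lambda}\lambda.\tag{4.10}$$
Here and below, $\pi$ ranges over probability vectors on $\mathscr H$, and $\Psi$ refers to the pair $(\hat\mu_{m,t},\mu_{m,t})$.

A minimizing pair can be written as $\xi=\Sigma_tg$ and $\xi'=\Sigma_t'g+\Sigma_t''g'$, with $g,g'$ independent standard normal vectors. The matrices minimize a continuous function over a compact set, so they can be selected measurably. With a further independent Brownian motion $B'$, and a constant $s\ge1$ to be chosen, set
$$dG:=\Sigma_t'\,dB+\Sigma_t''\,dB',\qquad dx:=dM-dG,\qquad dy:=(s+1)\rho_t\,dt.$$
Since $d\langle x(h)\rangle\le2\rho_tD(h)^{-1}dt$, Itô's formula shows that $D(h)^s$ is a positive local supermartingale. Hence, with the supremum over all times constructed so far,
$$\mathbb P[\sup D(h)\ge u\mid Z]\le u^{-s}.\tag{4.11}$$

In particular $D$ is a.s. bounded, and $x$ stays below $y$. The reset times cannot accumulate at a finite time: $x$ and $y$ would converge there, so each $D(h)$ would have a finite positive limit. Step 5 shows that $y$ is finite at the end of the stage, so the construction can continue.

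The covariation of $G$ is deterministic. By Lévy's characterization, its terminal value is Gaussian with covariance $\mu_m(gh)$, and is independent of everything before the stage. The sum of these values over $m$ has the law of $(\sum_iW_i(h(i,\cdot)))_h$. Draw the finitely many variables $W_i(f1_{T_m})$ from their conditional law given this sum. The independence assertions then hold, and the maximum in (4.7) lies between $0$ and the final value of $y$.

*Step 3: The cost without the weights $\tilde D$.* Fix $m$, and write
$$\lambda=e_m^2u/m,\qquad z:=\max(u,u^{-1},e^t).$$
We claim that for some $\kappa=\kappa(v,r)\in(0,1]$,
$$\Big\|\sup_\pi\Psi_\lambda(H_\pi)\Big\|_r\le Ce_m^2z^{-\kappa}.\tag{4.12}$$

First, the mass of $\hat\mu_{m,t}+\mu_{m,t}$ has $L^r$ norm at most $Cme^{-t/r}$. Apply (4.8) with $\Lambda=2b_m^2N_m$ and $k=\delta m$, and then (4.1) and (4.2) with $H=0$. By Hölder's inequality, the left side of (4.12) is at most
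$$Ce_m^2\inf_{\delta>0}\big(u\delta+e^{-\eta t/r}\delta^{-\beta}\big)\le Ce_m^2\big(u^\beta e^{-\eta t/r}\big)^{1/(1+\beta)}.\tag{4.13}$$

Second, let $\mu''$ be an independent copy of $\hat\mu_{m,t}$. Exchange their $i$th terms according to independent fair signs. This preserves their joint law and their sum. Given the atoms, $\Delta$ becomes a diagonal sign matrix in which each random sign occurs at most twice, so (4.3) holds.

Define $N$ as $N_m$ was defined, but for $\hat\mu_{m,t}+\mu''$; it also satisfies (4.9). List the values of each $h$ at the atoms, with multiplicity, and pad with zeros to obtain a vector in $\mathbb R^N$. Apply (4.8) to counting measures on subsets of the atoms, with $\Lambda=b_m^2N$. It shows that these vectors, divided by $Cb_mN^{(1-\beta)/2}$, form a thin set.

Proposition 4.4 now bounds the conditional $L^r$ norm of $\sup_\pi\Psi_\lambda^{\hat\mu_{m,t},\mu''}(H_\pi)$ by $Ce_m^2(N/m)^{1-\beta}u^{-\kappa_0}$. By (4.9) and Lemma 4.1(b), the left side of (4.12) is at most $Ce_m^2u^{-\kappa_0}$.

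For $u\le1$, (4.13) implies (4.12). For $u>1$, take a suitably weighted geometric mean of the two bounds.

*Step 4: Few functions approach the barrier.* Put $a:=4/\kappa$. Let $d$ be the $L^2$ distance for the measure
$$\sum_{m'\le m}e_{m'}^{-2}(\hat\mu_{m'}+\mu_{m'}).$$
This measure satisfies the hypothesis of (4.8) with $\Lambda:=2\sum_{m'\le m}(m')^{\beta-1}N_{m'}$. By (4.9), every $L^{r'}$ norm of $\Lambda^{1/\beta}$ is $O(m)$.

Choose nets $\mathscr H_j\subset\mathscr H$, $j\ge0$, depending only on $Z$, of size at most $2\Lambda^{1/\beta}2^{avj}$ and radius at most $C2^{-aj}$. Take $\mathscr H_j=\mathscr H$ for large $j$. Assign to each point of $\mathscr H_{j+1}$ a nearest parent in $\mathscr H_j$, namely itself if possible. Let $\phi_jh$ be the ancestor of $h$ in $\mathscr H_j$. Then $d(h,\phi_jh)\le C2^{-aj}$.

In this step, suprema run over all times up to the end of stage $m$. Given $Z$, the accumulated processes $M$ and $G$ are martingales ending at a Rademacher sum and a Gaussian vector. Since $e_{m'}\le1$, Doob's inequality gives
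$$\mathbb P[\sup|x(g)-x(h)|>u\mid Z]\le4\exp\big(-u^2/8d(g,h)^2\big).$$
Call $g\in\mathscr H_l$ *rough* if $\sup|x(g)-x(g')|>2^{-l}$, where $g'$ is its parent. The conditional probability of this is at most $4\exp(-c4^{(a-1)l})$.

Put $\mathscr D_j:=\{h:\sup D(h)\ge2^j\}$ and $n_j:=|\phi_j\mathscr D_j|$. If $h\in\mathscr D_j$ and no $\phi_lh$ with $l>j$ is rough, then $\sup|x(h)-x(\phi_jh)|\le2^{-j}$, so $\phi_jh\in\mathscr D_{j-1}$. Thus $n_j$ is at most $|\mathscr H_j\cap\mathscr D_{j-1}|$ plus the number of rough points at levels above $j$. By (4.11),
$$En_j\le C_sm2^{(av-s)j}.$$
Also $n_j\le|\mathscr H_j|$ and $En_j^r\le(En_j)^{1/2}(En_j^{2r-1})^{1/2}$. Choosing $s:=2ra(v+2)$, we conclude that
$$\|n_j\|_r\le Cm4^{-aj}.\tag{4.14}$$

*Step 5: The rise of the barrier.* Fix $u,t$, and put $j_0:=\lceil a^{-1}\log_2z\rceil$. If $2^j\le\tilde D(h)<2^{j+1}$ with $j\ge j_0$, then $h\in\mathscr D_j$. For each such $h$, apply (4.2) with $g=\phi_jh$. This gives
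$$H_{\pi\tilde D}\le2^{j_0}H_\pi+H_1+H_2,\qquad\operatorname{rank}H_1\le\sum_{j\ge j_0}n_j,\qquad\operatorname{tr}H_2\le Ce_m^22^{j_0}4^{-aj_0}.$$
By (4.1), (4.14), and (4.12) at $2^{-j_0}\lambda$,
$$\Big\|\sup_\pi\Psi_\lambda(H_{\pi\tilde D})\Big\|_r\le Ce_m^2\big\{2^{j_0}(2^{-j_0}z)^{-\kappa}+(u+2^{j_0})4^{-aj_0}\big\}\le Ce_m^2z^{-\kappa/2}.$$
The function $z^{-\kappa/2}$ is integrable against $dt\,du/u$. By (4.10), the increase of $y$ in stage $m$ has $L^r$ norm at most $Ce_m^2$. Since $\sum_me_m^2=1$, (4.7) follows. □

**PROPOSITION 4.6.** *Let $\mathscr F$ be countable and of type $(A,v)$, with $F\le b$, and let $n$ be a power of $2$. Then some coupling satisfies $\|\mathcal E_n\|_r\le C(R_n+b)$.*

PROOF. Suppose first that $\mathscr F$ is finite. The functions $\tilde f(x,x'):=(f(x)-f(x'))/\sqrt2$ on $T^2$ satisfy (2.1) with majorant $\sqrt2\max(F(x),F(x'))$. Under $P^2$, its quantile function is at most $\sqrt2q(t/2)$.

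Start with $2^Jn$ independent points of law $P$. For $j=J-1,\dots,0$, group the current points into $2^jn$ consecutive pairs $Z_l^j$. Draw $(\varepsilon_l^j,W_l^j)_l$ from the conditional law given these pairs that is supplied by Proposition 4.5. Keep the first or second point of each pair according as its sign is $1$ or $-1$.

The survivors are again i.i.d., and each sequence $W^j$ is independent of all earlier steps. Call the final survivors $X_1,\dots,X_n$. Then
$$f(X_i)=A_i(f)+\sum_{j<J}2^{-j-1/2}\sum_{(i-1)2^j<l\le i2^j}\varepsilon_l^j\tilde f(Z_l^j),$$
where $A_i(f)$ is the average of $f$ over $2^J$ of the initial points.

Define $Y_i(f)$ by the same double sum with $W_l^j(\tilde f)$ in place of $\varepsilon_l^j\tilde f(Z_l^j)$, plus an independent copy of $2^{-J/2}G_P(f)$. The $Y_i$ are independent copies of $G_P$. Since $R_{2^jn}\le2^{j/2}R_n$,
$$\|\mathcal E_n\|_r\le C\sum_j2^{-j}(R_{2^jn}+b)+o(1)\le C(R_n+b)+o(1)\quad\text{as }J\to\infty.$$

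For countable $\mathscr F$, apply this to an increasing sequence of finite subclasses, which have type $(2^vA,v)$. Extend the Gaussian processes to $\mathscr F$ by conditional sampling. The joint laws of $(f(X_i),Y_i(f))_{i,f}$ have fixed marginals, so they are tight in the product topology. The error is lower semicontinuous, so any limit law satisfies the bound. Finally, draw the $Y_i$ from their conditional law given $(f(X_i))_{i,f}$. □

**PROOF OF THEOREM 2.1.** By (2.1) and Dudley's entropy bound, $\mathscr F$ is pregaussian and $e_P$-totally bounded. Pointwise convergent sequences in $\mathscr F$ therefore converge in $L^2(P)$, so we may assume $\mathscr F$ is countable.

Let $n$ be a power of $2$ and put $B_n:=[F>q(1/n)]$, so that $P(B_n)\le1/n$. Apply Proposition 4.6 to the functions $f1_{B_n^c}$, and extend the Gaussian processes to the functions $f1_{B_n}$. We obtain
$$\mathcal E_n\le\mathcal E_n'+\zeta_n+E\zeta_n+\gamma_n,\tag{4.15}$$
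where
$$\zeta_n:=\sum_{i\le n}(F1_{B_n})(X_i),\qquad\gamma_n:=\max_{k\le n}\sup_f\Big|\sum_{i\le k}Y_i(f1_{B_n})\Big|,$$
and the error for the truncated class satisfies
$$\|\mathcal E_n'\|_r^2\le C\int_0^nq\big((x\vee1)/n\big)^2(1+x)^{-\beta}dx\le CR_n^2.\tag{4.16}$$

Both $\|\zeta_n\|_2$ and $\|\gamma_n\|_r$ are at most $C(nP(F^21_{B_n}))^{1/2}\le CR_n$. For $\zeta_n$ this follows from the Cauchy–Schwarz inequality. For $\gamma_n$ it follows from (2.1) and the inequalities of Dudley and Doob.

Carry out this construction independently on the index blocks $[2^l,2^{l+1})$, with $r=2$. Since $n^{-1/p^*}R_n$ is nondecreasing, $\sum_{2^l\le n}R_{2^l}\le CR_n$, and the theorem follows. □

**PROOF OF THEOREM 2.3.** We use the same construction, with $r=p$. Geometric summation reduces (i) and (ii) to the corresponding statements for the errors of single blocks.

(i) The hypothesis says that $q(t)=o(t^{-1/p})$. If $p>2$, then
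$$n^{-2/p}R_n^2=\int_0^n\big(n^{-1/p}q(x/n)\big)^2(1+x)^{-\beta}dx\to0\tag{4.17}$$
by dominated convergence, because $x^{-2/p}(1+x)^{-\beta}$ is integrable for $2<p<p^*$.

Let $p=2$. Since $\mathscr F$ is pregaussian and $P(F)<\infty$, it is $e_P$-totally bounded, and $W_P$ has bounded, uniformly $e_P$-continuous paths. So the construction applies. By dominated convergence the integral in (4.16) is $o(n)$. Also $E\zeta_n\le n\int_0^{1/n}q=o(n^{1/2})$.

By the inequalities of Lévy and Jensen, $E\gamma_n\le2n^{1/2}E\sup_f|W_P(f1_{B_n})|$. As $W_P$ is independent on disjoint sets, a finite $\delta$-net $\mathscr N$ gives
$$E\sup_f|W_P(f1_{B_n})|\le E\sup_{e_P(f,g)\le\delta}|W_P(f-g)|+\sum_{g\in\mathscr N}P(g^21_{B_n})^{1/2}.$$
Let $n\to\infty$ and then $\delta\to0$. Thus every term of (4.15) has mean $o(n^{1/2})$.

(ii) With $n$ running over the powers of $2$, we have $\sum_{n\ge x}n^{-1}q(x/n)^p\le2P(F^p)/x$. Minkowski's inequality in $\ell^{p/2}$, applied to the integral in (4.17), gives $\sum_nR_n^p/n<\infty$. By Markov's inequality and the Borel–Cantelli lemma, every term of (4.15) other than $\zeta_n$ is $o(n^{1/p})$ a.s.

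If $\zeta_n>x$ and exactly $j+1$ of its terms are nonzero, one of them exceeds $x/(j+1)$. Hence
$$\mathbb P[\zeta_n>x]\le\sum_{j\ge0}\frac n{j!}P\big[F>x/(j+1)\big].$$
For $x=\delta n^{1/p}$, the sum over $n$ is at most $2\delta^{-p}P(F^p)\sum_j(j+1)^p/j!$, which is finite. So $\zeta_n=o(n^{1/p})$ a.s. as well.

(iii) We have $\max_{j\le n}F_P(X_j)\le2\mathcal E_n+\max_{j\le n}\|Y_j\|_{\mathscr F}$. The last term is $o(n^{1/p})$ a.s., since $\|Y_1\|_{\mathscr F}$ has all moments. In the first case it follows that $nP[F_P>\delta n^{1/p}]\to0$ for all $\delta>0$. In the second, the Borel–Cantelli lemma gives $\sum_jP[F_P>j^{1/p}]<\infty$. These are the two assertions. □

## 5. Proofs of the lower bounds

Fix a coupling and put $e:=n^{1/2}\nu_n-\sum_{j\le n}Y_j$, so that $\mathcal E_n\ge\|e\|_{\mathscr F}$. By linearity and $L^2$ continuity, $e$ extends to the closed span of $\mathscr F$ and the constants.

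**LEMMA 5.1.** *Let $g_1,\dots,g_M$ lie in this span, each supported on a set of probability at most $1/(2n)$, and let $\omega_i\ge0$. With probability at least $1/8$, the indices $i$ for which $e(g_i)^2\ge nP(g_i^2)/36$ carry at least one eighth of $\sum_i\omega_i$.*

PROOF. With probability at least $1/2$, the sample misses the support of $g_i$, and then $\nu_n(g_i)$ takes a fixed value. The Gaussian part of $e(g_i)$ has variance at least $nP(g_i^2)/2$. It falls within a quarter of a standard deviation of a given value with probability less than $1/4$.

So each index qualifies with probability at least $1/4$. The qualifying fraction of the weight lies in $[0,1]$ and has mean at least $1/4$, which gives the result. □

**PROOF OF THEOREM 2.2.** Let $P$ be the uniform law on $(0,1]\times\{0,1\}^{\mathbb N}$. For $1\le l\le j$, put $J_{jl}:=(2^{l-j-1},2^{l-j}]$. For $\theta\in\{0,1\}^{j+1}$, define
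$$g_{j\theta}(t,x):=\sum_{l=1}^j2^{-l/v}1_{J_{jl}}(t)(-1)^{\theta_{l+1}+\theta_1x_1+\dots+\theta_lx_l}.$$
Let $\mathscr G$ consist of these functions and the indicators of $[t\le2^{-j}]$, $j\ge0$. Take $\mathscr F:=\{q(t)g(t,x):g\in\mathscr G\}$. Its envelope is $q(t)$, which has the prescribed law.

To verify (2.1), it suffices to bound the covering numbers of $\mathscr G$ under an arbitrary law $Q$. The nested indicators need $O(\varepsilon^{-2})$ balls. Put
$$a_{jl}:=\sum_{l'=l}^j2^{-\beta l'}Q[t\in J_{jl'}].$$
For fixed $l'$ the intervals $J_{jl'}$ are disjoint, so $\sum_ja_{jl}\le C2^{-\beta l}$.

Let $l_j$ be the largest $l$ with $a_{jl}\ge\varepsilon^2$. If there is none, all the $g_{j\theta}$ are within $\varepsilon$ of $0$. Otherwise, truncating the sum at $l_j$ approximates them within $\varepsilon$ by at most $2^{l_j+1}$ functions. At most $C\varepsilon^{-2}2^{-\beta l}$ indices $j$ have $l_j=l$, and none does unless $2^l\le C\varepsilon^{-v}$. The number of balls needed is therefore at most
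$$C\varepsilon^{-2}+C\varepsilon^{-2}\sum_{2^l\le C\varepsilon^{-v}}2^{(1-\beta)l}\le C\varepsilon^{-v}.$$
Moving their centers into $\mathscr G$ changes only the constant.

Now choose $j$ with $2n\le2^j<4n$. Partition the space into the cell $[t\le2^{-j}]$, of level $0$, and the cells of level $l=1,\dots,j$ obtained by requiring $t\in J_{jl}$ and fixing $x_1,\dots,x_l$. Every cell $B$ has probability at most $1/(2n)$.

On distinct cells of positive level, the signs in $g_{j\theta}$ are distinct characters of $\theta$. Hence each $q1_B$ lies in the span of $\mathscr F$, and Parseval's identity gives
$$2\|e\|_{\mathscr F}^2\ge e\big(q1_{[t\le2^{-j}]}\big)^2+2^{-j-1}\sum_\theta e(qg_{j\theta})^2=\sum_B2^{-\beta l(B)}e(q1_B)^2.$$
On $B$ we have $2^{l(B)}\le8(1+nt)$. So the weights $\omega_B:=2^{-\beta l(B)}nP(q^21_B)$ sum to at least $R_n^2/8$. By Lemma 5.1, with probability at least $1/8$,
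$$2\|e\|_{\mathscr F}^2\ge R_n^2/(8\cdot8\cdot36).\qquad\square$$

**PROOF OF PROPOSITION 2.6.** We use a Fourier argument in the spirit of Beck (1985). For smooth, compactly supported $\varphi$, Fourier inversion gives
$$\varphi(x)=\int_{S^{d-1}}g_\theta(\theta\cdot x)\,d\theta,\qquad g_\theta(s):=(2\pi)^{-d}\operatorname{Re}\int_0^\infty\rho^{d-1}\hat\varphi(\rho\theta)e^{i\rho s}d\rho.$$
On the cube, $g_\theta(\theta\cdot x)$ is a constant plus $\int_{|s|\le\sqrt d}g_\theta'(s)1_{[\theta\cdot x>s]}\,ds$. Up to null sets and complements, almost all of these half-spaces belong to the class. The Cauchy–Schwarz inequality and Plancherel's theorem therefore give
$$|e(\varphi)|\le C_d\|e\|_{\mathscr F}\Big(\int|\omega|^{d+1}|\hat\varphi(\omega)|^2d\omega\Big)^{1/2}\quad\text{a.s.}\tag{5.1}$$

Divide the cube into $k^d$ equal subcubes, where $k:=\lceil(2n)^{1/d}\rceil$. Place in each a rescaled copy $\varphi_i$ of a fixed smooth bump of height one. For $\varphi=\sum_i\pm\varphi_i$, the $L^2$ norm is $O(1)$, and the derivatives of order $d+1$ have $L^2$ norm $O(k^{d+1})$. By the Cauchy–Schwarz inequality, the integral in (5.1) is $O(k^{d+1})$. Maximizing over the finitely many choices of signs,
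$$\sum_i|e(\varphi_i)|\le C_dk^{(d+1)/2}\|e\|_{\mathscr F}.$$
By Lemma 5.1, the left side is at least a positive constant times $k^d$ with probability at least $1/8$. On that event, $\|e\|_{\mathscr F}\ge c_dn^{1/2-1/(2d)}$. □
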